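\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cost}{\text{cost}}
\newcommand{\SC}{\text{SC}}
\newcommand{\MC}{\text{MC}}
\newcommand{\Top}{\text{Top}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\calA}{\mathcal{A}}

\title{\bf On Truthful Constrained Facility Location \\ with Many Facilities and Overlapping Approvals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\maketitle

\begin{abstract}
We study how to place $k$ facilities at distinct candidate locations on a line when each agent has a private position and a public set of approved facilities, and pays her distance to the farthest of them. Let $\nu$ be the largest number of agents with pairwise disjoint approval sets. We give a deterministic strategyproof mechanism that is simultaneously $O(2^\nu)$-approximate for the social cost, the max cost, and every monotone symmetric norm, regardless of the numbers of agents and facilities. Conversely, fix any family of allowed approval sets that has $\nu$ pairwise disjoint members. A deterministic mechanism with bounded ratio for the social cost on this family has ratio at least $\nu$ for the max cost, and at least $2^\nu+1$ if it is strategyproof and non-bossy.
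\end{abstract}

\section{Introduction} \label{sec:intro}
An instance of our problem consists of a set $N$ of $n$ {\em agents}, a set $[k]$ of {\em facilities}, and a finite set $C \subset \mathbb{R}$ of at least $k$ {\em candidate locations}. Agent $i$ has a private position $x_i \in \mathbb{R}$ and a public, non-empty {\em approval set} $A_i \subseteq [k]$. A {\em solution} $\by=(y_1,\dots,y_k)$ assigns distinct candidate locations to the facilities, and the {\em max-variant cost} of agent $i$ is
$$\cost_i(\by) = \max_{j \in A_i} |x_i-y_j|.$$
For $\ell \in [n]$, let $\Top_\ell(\by)$ be the sum of the $\ell$ largest individual costs. The two extremes are the {\em social cost} $\SC=\Top_n$ and the {\em max cost} $\MC=\Top_1$.

A {\em mechanism} maps the public data and the reported positions to a solution $\bw$; all mechanisms in this paper are deterministic. It is {\em strategyproof} if no agent can ever lower her cost by reporting a false position. Its {\em approximation ratio} for an objective $f$ on a class of instances is the least $\rho \geq 1$ such that $f(\bw) \leq \rho \cdot \min_\by f(\by)$ throughout the class.

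This model is due to \citet{Zhao2023}. For $k=2$, \citet{LV2024} showed that a single strategyproof mechanism, {\sc Conditional-Median}, has ratio $11$ for the social cost and $5$ for the max cost. It uses the public approvals to select groups of agents, and the medians of these groups take turns to claim locations. When the agents who approve both facilities form the largest group, one turn places both. The worst case for the max cost needs two turns, taken by agents who compete for a location while wanting different facilities.

There are thus two possible explanations for the constant bounds: there are only two facilities, or there are never more than two agents with disjoint interests. These explanations come apart as $k$ grows. A town may plan hundreds of facilities, of which every resident uses a different subset, and yet any two residents may have a facility in common. We ask: {\em which approval structures allow a strategyproof mechanism to approximate the social cost and the max cost simultaneously within a factor that is independent of the number of facilities?}

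\subsection*{Our contribution}
The answer is determined by the {\em matching number} $\nu$, the largest number of agents whose approval sets are pairwise disjoint. In Section~\ref{sec:results} we design a strategyproof mechanism with ratio $O(2^\nu)$ for all objectives $\Top_\ell$ at once; these objectives were suggested for study by \citet{LV2024}. The ratio is an absolute constant if every two agents share a facility, and it is $O(2^{1/\delta})$ if every agent approves at least $\delta k$ facilities. For unrestricted approvals it is $O(2^k)$. We know of no earlier bound independent of $n$ for this model with $k \geq 3$ and unrestricted approvals.

We then prove lower bounds for {\em every} family of allowed approval sets. If the family has $\nu$ pairwise disjoint members, a bounded ratio for the social cost forces a ratio of at least $\nu$ for the max cost. So, a bounded matching number is both necessary and sufficient. The lower bound rises to $2^\nu+1$ for strategyproof mechanisms that are {\em non-bossy}, which means that unrelated groups of agents affect each other only through the locations they occupy. Both {\sc Conditional-Median} and our mechanism are non-bossy, and thus the best simultaneous ratio in this class is $\Theta(2^\nu)$ on every family. In contrast, a ratio of $O(\nu^3)$ is achievable when incentives are ignored.

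In Section~\ref{sec:connection} we show that independence of $k$ fails in the {\em sum-variant}, where an agent pays her total distance to the facilities she approves. There, the best simultaneous ratio is $\Theta(k)$ already for $\nu=1$. Hence, the transfer from the max- to the sum-variant of \citet{LV2024}, which loses a factor of $2$ for two facilities, must lose a factor of order $k$ in general.

Our results have three limitations. We do not know whether bossy mechanisms can avoid the exponential dependence on $\nu$. Our constants are large, and do not improve on $11$ and $5$ when $k=2$. Finally, the running time of our mechanism is exponential in $k$.

To see the difficulty, suppose that groups of agents with identical approval sets take turns, largest group first. If $A_i=\{1,i+1\}$ for every $i$, then $\nu=1$, but a single agent dictates the location of facility $1$, and the ratio for the social cost is at least $n-1=k-2$. So, agents with different approval sets must decide together, and they must remain truthful although they care about different parts of the decision. Our mechanism forms the groups by repeatedly pruning a graph of shared approvals, and keeps each group truthful by coloring the free locations cyclically. The number of turns is not bounded in terms of $\nu$, but we show that the distances can double only about $\nu$ times.

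\subsection*{Other related work}
Approximate mechanism design without money originates with \citet{PT2013}, and candidate locations for one facility were studied by \citet{FFG2016}. For two facilities in the sum-variant, \citet{KVZ2023} gave mechanisms with ratio $7$ for the social cost and $3$ for the max cost. \citet{KV2026} proved a matching lower bound of $7$, which uses only singleton approvals and so applies to the max-variant too. When all agents approve all $k$ facilities, choosing the $k$ locations closest to the median is $3$-approximate for the social cost, even with a mix of max and sum agents \citep{GA2026}. A turn of our mechanism selects its locations in the same way. Simultaneous approximation of the objectives $\Top_\ell$ without incentives was studied by \citet{HJA2023}.

If every agent approves one facility of her own, the problem becomes one-sided matching on a line. There, the greedy algorithm, or serial dictatorship, has ratio $2^n-1$ \citep{KP1993,CFFHT2016}; our exponential lower bound adapts the geometry of the standard bad instance. \citet{CHHHR2026} recently proved a lower bound of $2^n-1$ for all deterministic truthful Pareto optimal matching mechanisms that see only rankings. Our bound concerns mechanisms that see exact positions, and uses non-bossiness and the two objectives instead. We also borrow the permutation algorithm of online matching \citep{KP1993,KMV1994} for Theorem~\ref{thm:poly}. Discarding geometrically growing numbers of agents so as to shed as much demand as possible is in the spirit of the weight doubling used by \citet{ELM2012} for universal scheduling.

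\subsection*{Some useful notation and observations}
For $S \subseteq N$, let $A(S)=\bigcup_{i \in S}A_i$, and let $\nu(S)$ be the largest number of agents in $S$ with pairwise disjoint approval sets; so, $\nu=\nu(N)$. The {\em overlap graph} $G$ has vertex set $N$ and joins two agents if their approval sets intersect. The induced subgraph $G[S]$ has at most $\nu(S)$ connected components.

The {\em footprint} of a connected component $\Gamma$ of $G$ in a solution $\by$ is the set $\{y_j: j \in A(\Gamma)\}$. A mechanism is {\em non-bossy} if, whenever an agent changes her report without changing the footprint of her own component, no footprint changes. When every agent approves one facility of her own, this is the condition of \citet{SS1981}. It places no restriction on instances in which $G$ is connected.

A {\em domain} $\calA$ is a non-empty family of non-empty subsets of $[k]$, and $\nu(\calA)$ is its largest number of pairwise disjoint members. The instances {\em on} $\calA$ are those in which every $A_i$ belongs to $\calA$, with any number of agents and any candidate locations.

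Finally, by Ky Fan's dominance principle, if $\Top_\ell(\bw) \leq \rho \cdot \Top_\ell(\bo)$ for every $\ell$, then the same inequality holds for every monotone symmetric norm of the cost vectors \citep[Chapter IV]{Bhatia1997}. So, it suffices to consider the objectives $\Top_\ell$.

%%%%%%%%%%%
\section{Results} \label{sec:results}
%%%%%%%%%%%
Our mechanism, {\sc Layered-Median}, has two phases. The first uses only the approval sets, and resolves all its choices by a fixed rule. Let $q_t=2^t-1$ and $U_{-1}=N$. For $t=0,1,2,\dots$, it computes $U_t \subseteq U_{t-1}$ as follows, until $U_t$ is empty.
\begin{itemize}
\item {\bf (Split)} Start with $W=U_{t-1}$. While some component $K$ of $G[W]$ contains a set $Z$ of at most $q_t$ agents such that $G[K \setminus Z]$ has at least two components, delete $Z$ from $W$. The components of the final graph $G[W]$ that have more than $3q_t$ agents are the {\em cores of level $t$}.

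\item {\bf (Trim)} For each core $K$ of level $t$, choose a subset $K^- \subseteq K$ of size $|K|-q_t$ that minimizes $|A(K^-)|$. Let $U_t$ be the union of these subsets.
\end{itemize}
We have $U_0=N$ since $q_0=0$, and $U_t=\varnothing$ once $3q_t \geq n$. Each core $K$ of level $t$ defines a {\em committee} $V_K=K^- \setminus U_{t+1}$ {\em of level $t$}. The committees of level at least $t$ partition $U_t$; in particular, each agent belongs to exactly one committee.

In the second phase, the committees take turns in a fixed order, from the highest level to the lowest.
\begin{itemize}
\item {\bf (Place)} At the turn of committee $V$, let $j_1<\dots<j_s$ be the facilities in $A(V)$ that are not yet placed, and skip the turn if $s=0$. Color the free locations from left to right with the colors $1,\dots,s,1,\dots,s,\dots$. For each $b \in [s]$, place $j_b$ at the location of color $b$ that is closest to the left median of the reports of $V$, breaking ties to the left.
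\end{itemize}
Facilities that nobody approves are placed last, at the leftmost free locations. (Split) can be implemented with minimum vertex cuts, and (Trim) by enumerating the subsets of $[k]$, so the running time is $2^k$ times a polynomial.

The coloring decides only which facility gets which location: {\em a committee that places $s$ facilities occupies exactly the $s$ free locations closest to its median}, with ties broken to the left. Indeed, these $s$ locations are consecutive among the free ones. They therefore have distinct colors, and each is the closest location of its color.

\begin{theorem} \label{thm:sp}
In {\sc Layered-Median}, no agent can bring any facility that she approves closer to her by misreporting. In particular, the mechanism is strategyproof. It is also non-bossy.
\end{theorem}

\begin{proof}
Let $V$ be the committee of agent $i$. Her report does not affect the committees, the earlier turns, or the coloring at the turn of $V$, and all of $A_i$ is placed by the end of this turn. So, consider a facility placed by $V$. Its location is $\phi(m)$, where $m$ is the median of $V$ when $i$ is truthful, and $\phi$ is the non-decreasing function that maps a point to the closest location in a fixed color class.

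If $x_i=m$, no location in this class is closer to $i$. If $x_i<m$, any misreport leads to a median $m' \geq m$. Then, either $\phi(m')=\phi(m)$, or $\phi(m')>\phi(m)$ and $x_i<m \leq (\phi(m)+\phi(m'))/2$, in which case the facility moves away from $i$. The case $x_i>m$ is symmetric.

For non-bossiness, consider two runs that differ in the report of an agent of a component $\Gamma$, and in which $\Gamma$ has the same footprint $Y$. Each committee lies in one component of $G$, since cores are connected. Let $V$ be a committee outside $\Gamma$. Its median and the number $s$ of facilities it places are the same in both runs. In either run, let $C_V$ consist of the locations in $C \setminus Y$ that are not taken by earlier committees outside $\Gamma$. All of $C_V$ is free at the turn of $V$, and $C_V$ contains the locations that $V$ takes. Hence, $V$ takes the $s$ locations of $C_V$ closest to its median. By induction on the turns, every committee outside $\Gamma$ takes the same set in both runs, and no footprint changes.
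\end{proof}

We need three lemmas to bound the approximation ratio. Observe first that there are no edges between different cores of the same level $t$. Thus, their sets $A(K)$ are pairwise disjoint, and $\sum_K \nu(K) \leq \nu$. Moreover, each core of a higher level is a connected subset of $U_t$. So, each such core, and each committee of level at least $t$, lies in $K^-$ for a single core $K$ of level $t$.

\begin{lemma} \label{lem:size}
For every core $K$ of level $t$, we have $2q_t+1 \leq |V_K| \leq 8 \cdot 2^t \cdot \nu(K)$.
\end{lemma}

\begin{proof}
If $K^-$ contains no core of level $t+1$, then $|V_K|=|K|-q_t \geq 2q_t+1$. Otherwise, trimming such a core puts $q_{t+1}=2q_t+1$ agents into $V_K$.

For the upper bound, consider round $t+1$. Each deletion that (Split) makes inside $K^-$ increases the number of components of $G[W \cap K^-]$, and this number never exceeds $\nu(K)$. So, there are fewer than $\nu(K)$ such deletions, each of at most $q_{t+1}$ agents. Each of the at most $\nu(K)$ remaining components then loses at most $3q_{t+1}$ agents, whether it is a core or not. In total, $|V_K| \leq 4\nu(K) q_{t+1} \leq 8 \cdot 2^t \cdot \nu(K)$.
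\end{proof}

Fix an arbitrary solution $\bo$. For the analysis, number the agents so that their costs $c_i=\cost_i(\bo)$ satisfy $c_1 \geq \dots \geq c_n$. When $2^t \leq n$, which holds for every level that has a core, let $r_t=c_{2^t}$, and call agent $i$ {\em $t$-good} if $i \geq 2^t$. All but $q_t$ agents are $t$-good, and they have cost at most $r_t$ in $\bo$. The next lemma shows that there is room for the facilities of $K^-$ near the medians that place them, whichever agents turn out to be good.

\begin{lemma} \label{lem:room}
For every core $K$ of level $t$, there are a closed interval $I_K$ of length at most $4\nu(K)r_t$ and a set $R_K \subseteq C \cap I_K$ such that:
\begin{itemize}
\item[(a)] $|R_K| \geq |A(K^-)|$, and the sets $R_K$ of different cores of level $t$ are disjoint;
\item[(b)] $I_K$ contains the position of every $t$-good agent of $K$, and the median of every committee of level at least $t$ that lies in $K^-$.
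\end{itemize}
\end{lemma}

\begin{proof}
Let $K^\circ$ be the set of $t$-good agents of $K$, and define
$$R_K=\{o_j : j \in A(K^\circ)\}, \qquad I_K=\bigcup_{i \in K^\circ}[x_i-r_t,x_i+r_t].$$
Since $K^\circ$ has a subset of size $|K|-q_t$, the choice in (Trim) gives $|R_K|=|A(K^\circ)| \geq |A(K^-)|$. The sets $R_K$ are disjoint because the sets $A(K)$ are.

The interval of an agent $i \in K^\circ$ contains $o_j$ for every $j \in A_i$. Hence, $R_K \subseteq I_K$, and the intervals of adjacent agents intersect. As $|K \setminus K^\circ| \leq q_t$ and (Split) has terminated, $G[K^\circ]$ is connected, and so $I_K$ is an interval. To bound its length, select the leftmost agent of $K^\circ$, say at $x$, remove all agents in $[x,x+2r_t]$, and repeat. The selected agents are more than $2r_t$ apart, so their approval sets are disjoint, and there are at most $\nu(K)$ steps. The intervals of the agents removed in one step lie in $[x-r_t,x+3r_t]$, which has length $4r_t$.

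By Lemma~\ref{lem:size}, a committee of level at least $t$ has at least $q_t+1$ members weakly on each side of its median. If it lies in $K^-$, each side includes an agent of $K^\circ$, and so the median belongs to $I_K$.
\end{proof}

The committees of one core may take locations from the set $R_K$ of another, and their turns may be interleaved arbitrarily. The following lemma bounds the resulting distances independently of the number of locations taken.

\begin{lemma} \label{lem:greedy}
Let $\lambda \geq 0$, and consider a set of types with positive integer weights $u_a$ that sum to at most $\nu$. Each type $a$ has a closed interval $I_a$ of length at most $u_a\lambda$ and a set $R_a \subseteq C \cap I_a$, and these sets are pairwise disjoint. Initially all of $C$ is free. Requests arrive in any order, at most $|R_a|$ of them of type $a$. A request of type $a$ is a point of $I_a$, and takes a closest free location. Let $D_a$ be the largest distance between a request of type $a$ and the location it takes, or $0$ if there is no such request. Then,
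$$\max_a D_a \leq (2^\nu-1)\lambda \qquad \text{and} \qquad \sum_a u_a(D_a+u_a\lambda) \leq 15 \cdot 2^\nu \lambda.$$
\end{lemma}

\begin{proof}
If the assumptions hold for $\lambda=0$, they hold for all $\lambda>0$, and we can take a limit. So, by scaling, let $\lambda=1$.

\medskip
\noindent
{\bf The maximum.}
Consider the moment just before a request of type $a$ is served. Draw an arc from type $a'$ to type $a''$ if an earlier request of type $a'$ took a location of $R_{a''}$. Let $P$ be the set of types from which $a$ is reachable, including $a$. Locations in $\bigcup_{a' \in P}R_{a'}$ have been taken only by types in $P$, and fewer than $\sum_{a' \in P}|R_{a'}|$ requests of these types have been served. Hence, there are a free location $h$ and a simple path $a_1 \to \dots \to a_e=a$ with $h \in R_{a_1}$.

Let $\sigma_0=0$ and $\sigma_b=u_{a_1}+\dots+u_{a_b}$. We claim that, for every $b \in [e]$,
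\begin{align} \label{eq:chain}
\min_{x \in I_{a_b}}|x-h| \leq 2^{\sigma_{b-1}+1}-2
\qquad \text{and} \qquad
\max_{x \in I_{a_b}}|x-h| \leq 2^{\sigma_b}-1.
\end{align}
The first inequality holds for $b=1$ since $h \in I_{a_1}$. For each $b$, the first implies the second, because $2^{\sigma+1}-2+u \leq 2^{\sigma+u}-1$ for all integers $\sigma \geq 0$ and $u \geq 1$. For $b<e$, an earlier request $x \in I_{a_b}$ took a location $y \in I_{a_{b+1}}$ while $h$ was free, and so
$$|y-h| \leq |y-x|+|x-h| \leq 2|x-h| \leq 2^{\sigma_b+1}-2.$$
This proves \eqref{eq:chain} by induction. Since $h$ is free, the current request is served within distance $2^{\sigma_e}-1 \leq 2^\nu-1$.

\medskip
\noindent
{\bf The weighted sum.}
For $L \in \{0,\dots,\nu\}$, let $\theta_L=3 \cdot 2^L+2\nu$, and call type $a$ {\em $L$-long} if $D_a>\theta_L$. We claim that the $L$-long types have total weight at most $2(\nu-L)$. This is trivial for $L=0$, so let $L \geq 1$.

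For each $L$-long type $a$, apply the construction above to a request that attains $D_a$, and write $h(a)$ for the free location. The path has weight more than $L$, since $2^{\sigma_e}-1 \geq D_a>\theta_L$. Let $S(a)$ be the set of types in its shortest prefix of weight at least $L$. By \eqref{eq:chain}, the interval of each type in $S(a)$ has a point within distance $2^L-2$ of $h(a)$.

Fix an $L$-long type $a$; if there is none, the claim holds. If $S(a)$ contains no $L$-long type, then the $L$-long types have weight at most $\nu-L$. Otherwise, let $a' \in S(a)$ be $L$-long. Suppose that $S(a)$ and $S(a')$ share a type. As all intervals have length at most $\nu$, we get $|h(a)-h(a')| \leq 2(2^L-2)+\nu$, and hence every $x \in I_{a'}$ satisfies
$$|x-h(a')| \leq |x-h(a)|+|h(a)-h(a')| \leq 3(2^L-2)+2\nu<\theta_L.$$
This contradicts $D_{a'}>\theta_L$, because $h(a')$ was free when a request attaining $D_{a'}$ was served. So, $S(a)$ and $S(a')$ are disjoint. Then $2L \leq \nu$, and the weight of all types is at most $\nu \leq 2(\nu-L)$. The claim follows.

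Since every $D_a$ is less than $\theta_\nu$, we obtain
\begin{align*}
\sum_a u_aD_a = \int_0^{\theta_\nu} \sum_{a: D_a>z}u_a \, dz
&\leq \nu\theta_0+\sum_{L=0}^{\nu-1}2(\nu-L)(\theta_{L+1}-\theta_L) \\
&= \nu(2\nu+3)+6\,(2^{\nu+1}-\nu-2).
\end{align*}
Adding $\sum_a u_a^2 \leq \nu^2$ gives at most $12 \cdot 2^\nu+3\nu(\nu-1) \leq 15 \cdot 2^\nu$.
\end{proof}

\begin{theorem} \label{thm:upper}
On instances with matching number $\nu$, the approximation ratio of {\sc Layered-Median} is at most $5 \cdot 2^\nu$ for the max cost, and at most $980 \cdot 2^\nu$ for the social cost, for every $\Top_\ell$, and for every monotone symmetric norm.
\end{theorem}

\begin{proof}
Fix a level $t$ that has a core. The committees of level at least $t$ act before all others, and a turn that places $s$ facilities takes the same locations as $s$ consecutive requests at the median. Since the sets $A(K)$ are disjoint, the committees of level at least $t$ inside $K^-$ place exactly the facilities in $A(K^-)$. By Lemma~\ref{lem:room}, we can apply Lemma~\ref{lem:greedy} to these turns, with the cores of level $t$ as types, $u_K=\nu(K)$, and $\lambda=4r_t$.

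Let $i \in K^-$ be $t$-good. Each facility that she approves is within distance $D_K$ of a median in $I_K$, and $x_i \in I_K$. Therefore,
\begin{align} \label{eq:one}
\cost_i(\bw) \leq D_K+4\nu(K)r_t \leq 4(2^\nu-1+\nu)\,r_t \leq 5 \cdot 2^\nu r_t.
\end{align}
Every agent is $0$-good and belongs to $U_0$, and $r_0=\MC(\bo)$. This proves the bound for the max cost.

Next, the first inequality of \eqref{eq:one}, together with Lemmas~\ref{lem:size} and~\ref{lem:greedy}, gives
\begin{align} \label{eq:level}
\sum_{\substack{i \in U_t \setminus U_{t+1} \\ i \text{ is $t$-good}}} \cost_i(\bw)
\leq 8 \cdot 2^t \sum_K \nu(K)\big(D_K+4\nu(K)r_t\big)
\leq 480 \cdot 2^\nu \cdot 2^t r_t.
\end{align}

Let $S$ be any set of $\ell$ agents, and let $T=\lfloor \log_2 \ell \rfloor$. Assign each $i \in S$ to the largest $t \leq T$ such that $i \in U_t$ and $i$ is $t$-good. Among the agents assigned to $t$, those outside $U_{t+1}$ are covered by \eqref{eq:level}. There are fewer than $2^{t+1}$ others: if $t<T$, none of them is $(t+1)$-good, and if $t=T$, we have $\ell<2^{t+1}$. Applying \eqref{eq:one} to them, we get
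$$\sum_{i \in S}\cost_i(\bw) \leq (480+10) \cdot 2^\nu \sum_{t=0}^T 2^t r_t.$$
Finally, $r_0=c_1$, and $2^t r_t \leq 2\sum_{2^{t-1}<i \leq 2^t}c_i$ for $t \geq 1$. So, $\sum_{t=0}^T 2^t r_t \leq 2\,\Top_\ell(\bo)$, and thus $\Top_\ell(\bw) \leq 980 \cdot 2^\nu \cdot \Top_\ell(\bo)$ for every $\ell$ and every solution $\bo$.
\end{proof}

We next show that dependence on the matching number is unavoidable on every domain, and that the order $2^\nu$ is tight for non-bossy strategyproof mechanisms.

\begin{theorem} \label{thm:lower}
Let $\calA$ be a domain with $\nu=\nu(\calA)$, and let $M$ be a mechanism whose approximation ratio for the social cost on $\calA$ is finite. Then, its approximation ratio for the max cost on $\calA$ is
\begin{itemize}
\item[(a)] at least $\nu$;
\item[(b)] at least $2^\nu+1$, if $M$ is strategyproof and non-bossy.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\rho$ be the ratio of $M$ for the social cost. Choose pairwise disjoint sets $B_1,\dots,B_\nu \in \calA$ with sizes $s_1 \geq \dots \geq s_\nu$, and let $s_0=s_1$. In both parts we first fix the number $n$ of agents, and then take any $0<\varepsilon<\min\{1/n,1/4\}$. Besides the locations described below, there are $k$ spare locations to the right of $\Delta=2^{\nu+1}$, which can host the facilities that nobody approves.

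\medskip
\noindent
{\bf Part (a).}
For $a=0,\dots,\nu-1$, there is a set $X_a$ of $s_a$ candidate locations in $[a,a+\varepsilon]$. For $a=1,\dots,\nu-1$, there are more than $2\rho(\nu+1)$ agents at $a$ who approve $B_a$. One extra agent at $\nu$ approves $B_\nu$.

Placing $B_a$ in $X_a$ for each $a<\nu$, and $B_\nu$ in $X_0$, has social cost at most $n\varepsilon+\nu \leq \nu+1$. If a facility of $B_a$, with $a<\nu$, is outside $X_a$, every agent at $a$ pays at least $1/2$, and the social cost exceeds $\rho(\nu+1)$. So, $M$ fills $X_a$ with $B_a$ for each $1 \leq a<\nu$, and the extra agent pays at least $\nu-\varepsilon$. However, placing $B_a$ in $X_{a-1}$ for every $a \in [\nu]$ has max cost at most $1$. The bound follows as $\varepsilon \to 0$.

\medskip
\noindent
{\bf Part (b).}
For $a=0,\dots,\nu$, let $p_a=2^{a+1}-2$, and let $X_a$ be a set of $s_a$ candidate locations in $[p_a,p_a+\varepsilon]$. Fix an integer $\Lambda>3\rho\Delta$. For each $a \in [\nu]$, there is a group $N_a$ of $\Lambda^{\nu+1-a}$ agents who approve $B_a$. One extra agent approves $B_\nu$ and stays at $p_{\nu-1}-1$. All positions below lie in $[-1,p_\nu]$. The social cost guarantee has the following consequence, for every $b \in [\nu]$:
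\begin{quote}
$(*)$ If all agents of $N_a$ are at $p_a$ for each $a \in [b]$, then $M$ fills $X_a$ with $B_a$ for each $a \in [b]$.
\end{quote}
Indeed, placing every $B_a$ in $X_a$ has social cost at most
$$n\varepsilon+\Delta\,(1+\Lambda+\dots+\Lambda^{\nu-b}) \leq 3\Delta\Lambda^{\nu-b}.$$
If instead a facility of $B_a$, with $a \leq b$, is outside $X_a$, then every agent of $N_a$ pays at least $1$, and the social cost is at least $\Lambda^{\nu+1-b}>\rho \cdot 3\Delta\Lambda^{\nu-b}$.

Start with every group $N_a$ at $p_a$, so that every $B_a$ fills $X_a$ by $(*)$. For $b=\nu,\nu-1,\dots,1$, move the agents of $N_b$, one at a time, to $v_b=2^b-1+2\varepsilon$. We claim that every $B_a$ still fills $X_a$ after each move.

Consider the move of an agent of $N_b$. By reporting $p_b$, she could restore the previous outcome and pay at most $p_b+\varepsilon-v_b=2^b-1-\varepsilon$. By strategyproofness, all of $B_b$ is now within this distance of $v_b$, that is, in $[3\varepsilon,p_b+\varepsilon]$. The candidate locations in this interval are those of $X_1,\dots,X_b$. The groups $N_1,\dots,N_{b-1}$ have not moved yet, so their facilities fill $X_1,\dots,X_{b-1}$ by $(*)$. Hence, $B_b$ fills $X_b$. The footprint of the moving agent's component is thus unchanged, and non-bossiness gives the claim.

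In the final instance, the extra agent pays at least $p_\nu-(p_{\nu-1}-1)=2^\nu+1$. Since $v_a=p_{a-1}+1+2\varepsilon$, placing $B_a$ in $X_{a-1}$ for every $a \in [\nu]$ has max cost at most $1+2\varepsilon$. The bound follows as $\varepsilon \to 0$.
\end{proof}

For $\nu=2$, the bound in part (b) equals the ratio $5$ of {\sc Conditional-Median}. That mechanism is non-bossy: either some agent approves both facilities and $G$ is connected, or the two groups each take one location in a fixed order. Combining the theorems above answers our question.

\begin{corollary} \label{cor:main}
For a domain $\calA$, let $\rho(\calA)$ be the infimum, over strategyproof mechanisms, of the larger of their ratios for the social cost and the max cost on $\calA$. Then,
$$\nu(\calA) \leq \rho(\calA) \leq 980 \cdot 2^{\nu(\calA)}.$$
In particular, $\rho$ is bounded on a collection of domains if and only if $\nu$ is. If the infimum is restricted to non-bossy mechanisms, it lies between $2^{\nu(\calA)}+1$ and $980 \cdot 2^{\nu(\calA)}$.
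\end{corollary}

The conflict between the objectives does not by itself cause an exponential loss, as our last theorem in this section shows.

\begin{theorem} \label{thm:poly}
Every instance has a solution that is $320\nu^3$-approximate for all objectives $\Top_\ell$ simultaneously.
\end{theorem}

\begin{proof}
Let $m(j)$ be the median of the committee that places facility $j$ in {\sc Layered-Median}. For each level $t$ that has a core, let $H_t$ be the bipartite graph that joins $j \in A(U_t)$ to $z \in C$ when $|m(j)-z| \leq \beta_t$, where $\beta_t$ is the least value for which $H_t$ has a matching that covers $A(U_t)$. These graphs do not depend on $\bo$, and they grow as $t$ decreases. By Lemma~\ref{lem:room}, $\beta_t \leq 4\nu r_t$ for every $\bo$.

Process the approved facilities in the order of their committees. We maintain an auxiliary matching between the processed facilities and the occupied locations, which lies in the graph $H_t$ of the current level. As $H_t$ has a matching that covers $A(U_t)$, there is an augmenting path from the next facility $j$ to a free location $z$. Place $j$ permanently at $z$, and augment the auxiliary matching. Unapproved facilities are placed last, arbitrarily.

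Each edge $(j',z')$ of the path corresponds to the segment between $m(j')$ and $z'$. Together, these segments cover the segment between $m(j)$ and $z$, and they lie in the $\beta_t$-neighborhood of the union of the intervals $I_K$ of level $t$. Hence, $|m(j)-z| \leq 4\nu r_t+2\nu\beta_t \leq 12\nu^2r_t$. Since $r_t$ is non-increasing in $t$, every $j \in A(U_t)$ ends up within distance $12\nu^2r_t$ of $m(j)$.

We can now repeat the proof of Theorem~\ref{thm:upper}, with the bound $16\nu^2r_t$ in \eqref{eq:one} and the bound $128\nu^3 \cdot 2^tr_t$ in \eqref{eq:level}. The resulting ratio is at most $2(128\nu^3+32\nu^2) \leq 320\nu^3$.
\end{proof}

%%%%%%%%%%%
\section{A separation between the max- and the sum-variant} \label{sec:connection}
%%%%%%%%%%%
In the sum-variant, agent $i$ pays $\cost_i^{\text{sum}}(\by)=\sum_{j \in A_i}|x_i-y_j|$. For two facilities, \citet{LV2024} observed that a mechanism that is strategyproof in both variants carries its guarantees from one to the other at the price of a factor of $2$. Their argument extends directly: since $\cost_i(\by) \leq \cost_i^{\text{sum}}(\by) \leq k \cdot \cost_i(\by)$, a ratio of $\rho$ for $\Top_\ell$ in the max-variant implies a ratio of $k\rho$ in the sum-variant. For simultaneous guarantees, this loss cannot be avoided beyond a constant factor, even by changing the mechanism.

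\begin{theorem} \label{thm:sum}
In the sum-variant, {\sc Layered-Median} is strategyproof and has ratio at most $980 \cdot 2^\nu k$ for every $\Top_\ell$. On the other hand, consider the instances with $k \geq 3$ facilities in which some facility is approved by all agents, so that $\nu=1$. In the sum-variant, every mechanism with a finite ratio for the social cost on these instances has ratio at least $\lfloor (k-1)/2 \rfloor$ for the max cost.
\end{theorem}

\begin{proof}
The first statement follows from Theorems~\ref{thm:sp} and~\ref{thm:upper} and the inequalities above.

For the second, let $\rho$ be the ratio for the social cost, let $s=\lfloor (k-1)/2 \rfloor$, and fix an integer $\Lambda>\rho(s+1)$. All agents are at $0$. For each $a \in [s]$, there are $\Lambda$ agents who approve $\{a,k\}$. One extra agent approves $\{s+1,\dots,2s\} \cup \{k\}$. There are $s+1$ {\em near} locations in $[0,\varepsilon]$, and $k-s-1$ {\em far} locations in $[1,1+\varepsilon]$.

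If the facilities $1,\dots,s$ and $k$ are near, the social cost is at most $s+1$ for small enough $\varepsilon$. If any of them is far, the social cost is at least $\Lambda$. So, the mechanism gives them all the near locations, and the extra agent pays at least $s$. If instead the near locations go to the facilities that she approves, she pays at most $(s+1)\varepsilon$, and every other agent pays at most $1+2\varepsilon$. The bound follows as $\varepsilon \to 0$.
\end{proof}

\begin{corollary}
On instances with $k$ facilities and pairwise intersecting approval sets, the best ratio that a strategyproof mechanism can achieve simultaneously for the social cost and the max cost is $\Theta(1)$ in the max-variant and $\Theta(k)$ in the sum-variant.
\end{corollary}

%%%%%%%%%%%
\section{Open problems} \label{sec:open}
%%%%%%%%%%%
We have shown that, with max-variant cost, the matching number of the approval sets decides whether the social cost and the max cost can be truthfully approximated together within a constant factor, and that the best ratio of non-bossy strategyproof mechanisms is $\Theta(2^\nu)$. The main remaining question is whether a bossy strategyproof mechanism can achieve a ratio polynomial in $\nu$. Such a mechanism would in particular be a deterministic truthful mechanism with polynomial ratio for one-sided matching on the line, and we are not aware of one. It would also be useful to find the exact ratio for $\nu=1$, and to understand what is achievable in polynomial time, given that (Trim) minimizes the size of a union of sets. Finally, our lower bounds use both objectives, and so they leave open which domains allow a constant ratio for the social cost alone.

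\end{document}
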